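\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}

\begin{document}

\begin{center}
\textbf{\large GRAND Revisited: A Short Proof of Distributional Consistency\\ for Node-Private Graph Release}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The GRAND mechanism of Liu, Bi and Li publishes a network under node differential privacy by perturbing estimated latent vectors. Its main guarantee is that the perturbed vectors keep the latent distribution in the limit, both node by node and as a sample. The existing proof follows each vector through a chain of estimated conditional CDFs and their inverses. We give a proof from two short lemmas that treats every dimension at once and needs no convergence of inverse CDFs. The Laplace noise makes the law of the output Lipschitz in the input ranks, and one $L^1$ bound on a grid controls all the estimation errors. The latent distribution only needs a bounded density with bounded support. We also show that some tail condition on the smoothing kernel, which the original proof uses without listing it, is necessary.
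\end{abstract}

\section{Introduction}

The connections of a person in a social or medical network can be enough to identify that person. Differential privacy \citep{dwork2006} limits this risk, and its node-level form protects all the connections of an individual together \citep{kasi2013}. A network published under such a strong requirement is useful only if it still resembles the original.

\citet{liu2025} obtain this resemblance for latent space models with a mechanism called GRAND. It learns the latent distribution from a hold-out set, estimates a latent vector for each remaining node, perturbs these vectors by the method of \citet{bi2023}, and draws new edges. The main result of \citet[Theorems 2 and 3]{liu2025} is that the law of each perturbed vector, and the empirical law of all of them, converge to the true latent distribution. Preservation of motif densities follows from it.

Two features make this result delicate. First, the estimated vectors are dependent, and nothing is assumed about their errors except a bound on the size. Second, the mechanism is recursive. Each output coordinate is an estimated quantile, conditional on earlier output coordinates that already carry error.

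In this work, we deal with both features by comparing probability laws on a grid. The resulting proof \textbf{(1) needs no convergence or continuity of quantile functions, (2) uses no uniform convergence theory for kernel estimators, and (3) is the same in every dimension}. It is given in full in Appendix~\ref{app:main}.

Section~\ref{sec:contribution} relates the argument to earlier work. Section~\ref{sec:definition} defines the model and the mechanism, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope.

\section{Existing Consistency Arguments and Our Contributions}\label{sec:contribution}

\head{Tracking vectors vs.\ comparing laws.}
When the distribution and the data are known exactly, the perturbation of \citet{bi2023} preserves the distribution exactly, by the transformation of \citet{rosenblatt1952}. \citet{bi2023} also treat an estimated distribution with directly observed data. For estimated latent vectors, the only proof we know is that of \citet[Appendices B and C]{liu2025}. It shows that each output is close to the output of an oracle using the same noise. This calls for uniform convergence of conditional CDFs, uniform convergence and equicontinuity of their inverses, and two intermediate versions of each vector. The argument has twelve auxiliary statements. It is carried out in dimensions one and two, once for individual laws and again for the empirical law.

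The theorems themselves concern only distributions. We use the Laplace likelihood ratio bound of \citet{dwork2006}, which is the reason the mechanism is private, to compare distributions \emph{before} any quantile function is applied. Such a comparison survives every subsequent map, however irregular.

\head{Uniform error vs.\ integrated error.}
After this reduction, the estimated conditional laws need to be accurate only on average. Here we borrow from the $L^1$ theory of density estimation \citep{devroye1985}. In that theory, \citet{gyorfi2007} study partitioning estimates of conditional laws in integrated total variation. \citet{bott2013} show that kernel density estimates tolerate dependent measurement errors that are small relative to the bandwidth. \citet{backhoff2022} round data to a grid in order to estimate successive conditional laws, and coupling such laws maximally, one coordinate at a time, is a standard device \citep[see, e.g.,][]{beiglbock2025}. We use these ideas and prove the estimates we need directly. Our grid belongs to the analysis only, and the mechanism is unchanged.

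\head{Our contributions.}
We reduce both consistency theorems to a transfer inequality (Lemma~\ref{lem:transfer}) and one integrated error bound (Lemma~\ref{lem:grid}). The second lemma is used twice, for the ranks that enter the mechanism and for the law from which it samples. The proof removes the continuity, Lipschitz, strict monotonicity and lower bound conditions previously placed on the latent density and its conditional laws. Two complements, which the main proof does not use, treat unidentifiable transformations and the tails of the kernel.

\section{Latent Space Models and the GRAND Mechanism}\label{sec:definition}

\head{Notations.}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_1$ for the $\ell^1$ or $L^1$ norm. A probability law and its CDF share one symbol. For $z\in\bR^d$, put $z_{<l}=(z_1,\dots,z_{l-1})$ and $z_{\le l}=(z_1,\dots,z_l)$. The corresponding marginals of a density $f$ are $f_{<l}$ and $f_{\le l}$. We regard $\bR^0$ as a single point of unit volume, so that $f_{<1}=1$ and the first coordinate needs no separate treatment.

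\subsection{The Model}

\begin{defi}[Latent Space Model]\label{def:model}
Let $F$ be a law on $\bR^d$ and let $W:\bR^d\times\bR^d\to[0,1]$ be known, symmetric and measurable. Draw $Z_1,\dots,Z_{n+m}$ independently from $F$. Given these vectors, the network $A$ contains each edge $\{i,j\}$ independently with probability $W(Z_i,Z_j)$.
\end{defi}

Nodes $i\le n$ are to be released and nodes $j>n$ are held out. The networks within these two groups are $A^{11}$ and $A^{22}$. When $F$ has density $f$, its successive conditional CDFs are
\[
F^l(x\mid u)=\frac{1}{f_{<l}(u)}\int_{-\infty}^x f_{\le l}(u,y)\,dy,
\qquad l\in[d],\quad f_{<l}(u)>0 .
\]

\subsection{The Mechanism}

GRAND computes estimates $\hat Z_j$, $j>n$, from $A^{22}$. For each $i\le n$, it then computes $\hat Z_i$ from these estimates and the edges between $i$ and the hold-out set. Given a bandwidth $h$ and kernels $K^l$ on $\bR^{l-1}$, with $K^1=1$, it sets
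\begin{equation}\label{eq:kernel}
\hat F^l(x\mid u)=
\frac{\sum_{j>n}K^l\big((u-\hat Z_{j,<l})/h\big)\,\one\{\hat Z_{jl}\le x\}}
{\sum_{j>n}K^l\big((u-\hat Z_{j,<l})/h\big)} .
\end{equation}
Where the denominator vanishes, any fixed CDF may be used. For $v\in(0,1)^d$, define $\hat Q(v)=z$ recursively by $z_l=\inf\{x:\hat F^l(x\mid z_{<l})\ge v_l\}$.

Fix a noise scale $b>0$. Let $e_1,\dots,e_n\in\bR^d$ have i.i.d.\ coordinates with density $(2b)^{-1}e^{-|x|/b}$, independent of all the preceding variables. Let $G$ be the CDF of the sum of one such coordinate and an independent uniform variable on $[0,1]$. Applying $G$ to each coordinate, the privatized vectors are
\begin{equation}\label{eq:grand}
\tilde Z_i=\hat Q\big(G(\hat U_i+e_i)\big),
\qquad\text{where}\quad \hat U_{il}=\hat F^l(\hat Z_{il}\mid \hat Z_{i,<l}).
\end{equation}
We call $\hat U_i\in[0,1]^d$ the estimated rank vector. The released network $\tilde A^{11}$ has conditionally independent edges with probabilities $W(\tilde Z_i,\tilde Z_j)$. This is Algorithm 1 of \citet{liu2025} with the CDF estimator of their Assumption 3.

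Let $\hcal$ be the $\sigma$-field generated by $A^{22}$ and by $Z_j,\hat Z_j$ for $j>n$. The functions $\hat F^l$ and $\hat Q$ are determined by $\hcal$, while $(Z_1,\dots,Z_n)$ is independent of $\hcal$.

\section{Theoretical Guarantees}\label{sec:theory}

We first record the privacy guarantee, which holds for any input network.

\begin{thm}[Privacy of the Released Nodes]\label{thm:privacy}
Changing the edges at one node $i\le n$ changes the probability of any event concerning $\tilde A^{11}$ by a factor of at most $e^{d/b}$.
\end{thm}

Thus the calibration $b=d/\varepsilon$ of \citet{bi2023} gives node $\varepsilon$-differential privacy for the released nodes, as in Theorem 1 of \citet{liu2025}. The remaining results hold for every fixed $b$.

\subsection{Preservation of the Latent Distribution}

\begin{ass}[Model]\label{ass:model}
The network follows Definition~\ref{def:model} with $d$ and $F$ fixed, and $F$ has a bounded density $f$ that vanishes outside a bounded set.
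\end{ass}

\begin{ass}[Smoothing]\label{ass:kernel}
Each $K^l$ is a continuous probability density whose envelope $t\mapsto\sup_{\norm{a}_\infty\le1}K^l(t+a)$ is integrable. The bandwidth satisfies $h\to0$ and $mh^d\to\infty$.
\end{ass}

\begin{ass}[Estimation Error]\label{ass:error}
For a deterministic $\delta=o(h)$, the event
$\ecal=\{\max_{i\le n+m}\norm{\hat Z_i-Z_i}\le\delta\}$
has probability tending to one as $m\to\infty$.
\end{ass}

\begin{thm}[Consistency for Each Node]\label{thm:marginal}
Under Assumptions~\ref{ass:model}--\ref{ass:error}, let $\tilde F^{(i)}$ be the CDF of $\tilde Z_i$, either unconditional or conditional on $\hcal$. As $m\to\infty$,
\[
\E\Big[\max_{i\le n}\sup_{x\in\bR^d}\big|\tilde F^{(i)}(x)-F(x)\big|\Big]\longrightarrow0 .
\]
\end{thm}

\begin{thm}[Consistency of the Empirical Law]\label{thm:cdf}
Under Assumptions~\ref{ass:model}--\ref{ass:error}, the empirical CDF $\tilde F_n$ of $\tilde Z_1,\dots,\tilde Z_n$ satisfies, as $n,m\to\infty$,
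\[
\sup_{x\in\bR^d}\big|\tilde F_n(x)-F(x)\big|\xrightarrow{\p}0 .
\]
\end{thm}

\begin{rem}[Comparison of Hypotheses]
These are Theorems 2 and 3 of \citet{liu2025}, with the first made uniform over the nodes. Assumption~\ref{ass:model} keeps only part of their Assumptions 1 and 2. They take $h=(\log m)^{-c}$ and $\delta=o((\log m)^{-c})$, with a common constant $c$ (see their Theorem B.3), which satisfies our rate conditions. Their kernel is bounded and Lipschitz, and the proof of their Lemma B.2 also takes it to have compact support. Every such kernel satisfies Assumption~\ref{ass:kernel}, and so does the Gaussian kernel.
\end{rem}

Compact support is not listed in Assumption 3 of \citet{liu2025}. The next result shows that some tail condition has to be read into that assumption. It also shows that none is needed when $h=(\log m)^{-c}$ and $\delta$ decays as a power of $m$.

\begin{prop}[Kernels without a Tail Condition]\label{prop:tails}
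Replace the envelope condition in Assumption~\ref{ass:kernel} by the condition that each $K^l$ is bounded and Lipschitz.
\begin{enumerate}
\item If $\delta+m^{-1/d}=o(h^d)$, then Theorems~\ref{thm:marginal} and~\ref{thm:cdf} remain true.
\item If only $\delta=o(h)$, both can fail, even with $h=1/\log m$ and a smooth positive density on $[0,1]^2$.
\end{enumerate}
\end{prop}

Latent vectors are often identifiable only up to a transformation such as a rotation. Assumption~\ref{ass:error} treats the estimates as aligned with the truth, as do the proofs of \citet{liu2025}. The hold-out fit may also be allowed to choose its own coordinates.

\begin{prop}[Unaligned Estimates]\label{prop:align}
Let $T=T_m$ be an $\hcal$-measurable affine bijection of $\bR^d$ such that $T$ and $T^{-1}$ are $L$-Lipschitz for a fixed $L$. If Assumption~\ref{ass:error} is imposed with $TZ_i$ in place of $Z_i$, then Theorems~\ref{thm:marginal} and~\ref{thm:cdf} hold for the vectors $T^{-1}\tilde Z_i$.
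\end{prop}

\subsection{Preservation of Motif Densities}

Let $\phi$ be a real function of graphs on $k$ nodes that is invariant under relabeling. For a network $B$ on $[n]$, let $X_\phi(B)$ be the average of $\phi$ over its $\binom nk$ induced subgraphs on $k$ nodes. Both induced and non-induced motif densities have this form.

\begin{thm}[Consistency of Motif Densities]\label{thm:moments}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:error} hold and that $W$ is continuous at $F\otimes F$-almost every point. For fixed $\phi$, as $n,m\to\infty$,
\[
X_\phi(\tilde A^{11})-X_\phi(A^{11})\xrightarrow{\p}0 .
\]
\end{thm}

This is Theorem 5 of \citet{liu2025}. Their proof takes the conditional motif probabilities to be continuous in the latent vectors, and our condition on $W$ makes this requirement explicit.

\section{Discussion}\label{sec:discussion}

\paragraph{The role of the noise.}
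The same likelihood ratio bound gives privacy and stability. An output law that barely reacts to the data of a node also barely reacts to an error in estimating that node. The cost is a factor $1/b$ in our bounds, which is harmless for a fixed privacy budget. We do not show that $\tilde Z_i$ is close to the oracle output built from the same noise, since none of the theorems requires it.

\paragraph{Future directions.}
Like the original result, ours requires a latent density and so excludes stochastic block models. Their ranks are not uniform, and one would have to randomize at the atoms in a way that tolerates estimation error. Privacy for the hold-out nodes is a separate problem that this analysis does not address.

\appendix
\section*{Appendix}

The main proof uses two textbook facts. First, translation is continuous in $L^1$, so that
\[
\rho(s):=\sup_{\norm a\le s}\norm{f(\cdot+a)-f}_1\longrightarrow0\qquad\text{as } s\to0 .
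\]
Second, laws with densities or mass functions $p$ and $q$ have a \emph{maximal coupling}. It puts mass $\min(p,q)$ on the diagonal, and the two variables differ with probability $\norm{p-q}_1/2$.

\section{Proof of Theorem~\ref{thm:privacy}}

The change leaves $\hat Q$ and all rank vectors other than $\hat U_i$ as they were. It moves $\hat U_i$ by at most $d$ in $\ell^1$, so it changes the joint density of $(\hat U_k+e_k)_{k\le n}$ by a factor of at most $e^{d/b}$. The released network is a function of this array, $\hat Q$ and independent randomness. \qed

\section{Proof of Theorems~\ref{thm:marginal} and~\ref{thm:cdf} (Latent Distribution Consistency)}\label{app:main}

\subsection{Two tools}

Given $\hcal$, let $\hat F$ be the law of $\hat Q(V)$ for $V$ uniform on $(0,1)^d$. By inverse transform sampling, $\hat F$ is the law with successive conditional CDFs $\hat F^l$. Define the true ranks and the rank error by
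\[
U_{il}=F^l(Z_{il}\mid Z_{i,<l}),\qquad
\alpha=\max_{i\le n}\E\big[\norm{\hat U_i-U_i}_1\mid\hcal\big].
\]

\begin{lemma}[Transfer through the Noise]\label{lem:transfer}
For every Borel set $B\subset\bR^d$ and every $i\le n$,
\[
\big|\p(\tilde Z_i\in B\mid\hcal)-\hat F(B)\big|\le\frac\alpha b,
\qquad
\E\big[\,|\tilde F_n(B)-\hat F(B)|\mid\hcal\big]\le\frac\alpha b+\frac1{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\hcal$, and put $p(v)=\p\{\hat Q(G(v+e_1))\in B\}$. Comparing Laplace densities gives
\begin{equation}\label{eq:ratio}
p(v)\ge e^{-\norm{v-v'}_1/b}\,p(v').
\end{equation}
Since $p\le1$ and $1-e^{-t}\le t$, it follows that $|p(v)-p(v')|\le\norm{v-v'}_1/b$.

Each $F^l(\cdot\mid u)$ is continuous, so $U_{il}$ is uniform given $Z_{i,<l}$, and $Z_{i,<l}$ determines the earlier ranks. Hence the $U_i$ are i.i.d.\ uniform on the cube. By the definition of $G$, the vector $G(U_i+e_i)$ is also uniform, and therefore $\E p(U_i)=\hat F(B)$. Now write
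\[
\one_B(\tilde Z_i)-\hat F(B)
=\big[\one_B(\tilde Z_i)-p(\hat U_i)\big]+\big[p(\hat U_i)-p(U_i)\big]+\big[p(U_i)-\hat F(B)\big].
\]
The middle term has mean absolute value at most $\alpha/b$, and the outer terms have mean zero. This proves the first bound. The first terms are independent and centered given all the estimates, and the last terms are i.i.d. The average over $i$ of either outer term thus has variance at most $1/(4n)$, which proves the second bound.
\end{proof}

It remains to show that $\alpha$ is small and that $\hat F$ is close to $F$. By Assumptions~\ref{ass:kernel} and~\ref{ass:error}, we can choose a mesh $r$ with
\[
\delta+m^{-1/d}=o(r),\qquad r=o(h).
\]
Below, $I$ ranges over the intervals $[kr,(k+1)r)$, $k\in\bZ$. A \emph{cell} is a product of such intervals, and $z\sim z'$ means that $z$ and $z'$ lie in the same cell. Constants in $O(\cdot)$ depend only on $d$, $\sup f$ and the diameter of the support.

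Let $\Gamma$ be the set of points having a coordinate within $\delta$ of $r\bZ$. It meets the support in $O(1/r)$ slabs of width $2\delta$. Hence, for every node $i$,
\begin{equation}\label{eq:cross}
\{\hat Z_i\not\sim Z_i\}\subset\ecal^c\cup\{Z_i\in\Gamma\},
\qquad F(\Gamma)=O(\delta/r)\to0 .
\end{equation}

\begin{lemma}[Conditional Laws on the Grid]\label{lem:grid}
There are measurable functions $\Delta_l\ge0$, determined by $\hcal$, such that
\[
\sum_I\big|\hat F^l(I\mid u')-F^l(I\mid u)\big|\le\Delta_l(u)
\qquad\text{whenever } f_{<l}(u)>0 \text{ and } u'\sim u,
\]
and such that $\beta:=\sum_{l=1}^d\int\Delta_l(u)f_{<l}(u)\,du$ satisfies $\E\beta\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the histogram.}
Let $g$ be the density that spreads mass $1/m$ uniformly over the cell of each $\hat Z_j$, $j>n$. Define $g^\circ$ in the same way from the true $Z_j$, and let $\bar f=\E g^\circ$ be the cellwise average of $f$. Then
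\begin{align*}
\E\norm{g-g^\circ}_1&\le2\p(\ecal^c)+2F(\Gamma),\\
\E\norm{g^\circ-\bar f}_1&\le\sum_{\text{cells }C}\sqrt{F(C)/m}=O\big((mr^d)^{-1/2}\big),\\
\norm{\bar f-f}_1&\le r^{-d}\int_{[-r,r]^d}\norm{f(\cdot+a)-f}_1\,da\le2^d\rho(\sqrt d\,r).
\end{align*}
The first line follows from \eqref{eq:cross}. The second uses the binomial variance and the Cauchy--Schwarz inequality over the $O(r^{-d})$ cells of positive mass. Thus $\E\norm{g-f}_1\to0$.

\emph{Step 2: the kernel sums.}
Fix $l$, write $K=K^l$, and set
\[
\omega(t)=\sup_{\norm a_\infty\le2r/h}|K(t+a)-K(t)| .
\]
By continuity and the integrable envelope, dominated convergence gives $\norm\omega_1\to0$. Put $K_h=h^{1-l}K(\cdot/h)$ and $\omega_h=h^{1-l}\omega(\cdot/h)$. For $u'\sim u$, consider the weights
\[
\hat w_I=\frac1m\sum_{j>n}K_h(u'-\hat Z_{j,<l})\one\{\hat Z_{jl}\in I\},
\qquad w_I=\int_If_{\le l}(u,x)\,dx .
\]
If $y\sim\hat Z_{j,<l}$, then $|K_h(u'-\hat Z_{j,<l})-K_h(u-y)|\le\omega_h(u-y)$. Average this over $y$ in the cell, sum over those $j$ with $\hat Z_{jl}\in I$, and divide by $m$. With $*$ denoting convolution in $u$ alone, we get
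\[
\Big|\hat w_I-\int_I(K_h*g_{\le l})(u,x)\,dx\Big|\le\int_I(\omega_h*g_{\le l})(u,x)\,dx .
\]
Consequently,
\[
\norm{\hat w-w}_1\le D(u):=\int_\bR\big(\omega_h*g_{\le l}+|K_h*g_{\le l}-f_{\le l}|\big)(u,x)\,dx .
\]
Taking marginals and convolving with $K_h$ are contractions in $L^1$, so
\begin{equation}\label{eq:D}
\int D(u)\,du\le\norm\omega_1+\norm{g-f}_1+\int K(t)\rho(h\norm t)\,dt .
\end{equation}
The last term tends to zero by dominated convergence, as $\rho\le2$. Hence $\E\int D\to0$.

\emph{Step 3: normalization.}
Let $\hat s=\sum_I\hat w_I$ and $s=\sum_Iw_I=f_{<l}(u)$. We have $w_I=sF^l(I\mid u)$ and $\hat w_I=\hat s\hat F^l(I\mid u')$, even if $\hat s=0$. Therefore
\[
s\sum_I\big|\hat F^l(I\mid u')-F^l(I\mid u)\big|\le|s-\hat s|+\norm{\hat w-w}_1\le2D(u).
\]
Take $\Delta_l=2D/f_{<l}$ where $f_{<l}>0$, and $\Delta_l=0$ elsewhere.
\end{proof}

\subsection{Consistency in every dimension}

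\emph{The ranks.}
Suppose that $\hat Z_i\sim Z_i$. Put $u=Z_{i,<l}$, and let $I$ be the interval containing both $Z_{il}$ and $\hat Z_{il}$. Each of $U_{il}$ and $\hat U_{il}$ lies between two partial sums of its own interval probabilities, one stopping just before $I$ and one including $I$. Lemma~\ref{lem:grid} thus gives
\[
|\hat U_{il}-U_{il}|\le\Delta_l(u)+F^l(I\mid u)\le\Delta_l(u)+\frac{r\sup f_{\le l}}{f_{<l}(u)} .
\]
Given $\hcal$, the point $u$ has density $f_{<l}$, so the mean of $1/f_{<l}(u)$ is the volume of the bounded set $\{f_{<l}>0\}$. If instead $\hat Z_i\not\sim Z_i$, we use $\norm{\hat U_i-U_i}_1\le d$. By \eqref{eq:cross},
\[
\alpha\le\beta+O(r)+d\,\p(\ecal^c\mid\hcal)+d\,F(\Gamma),
\qquad\text{so}\quad\E\alpha\to0 .
\]

\emph{The sampling law.}
Given $\hcal$, draw $Y$ from $F$ and $\hat Y$ from $\hat F$ one coordinate at a time. At stage $l$, choose the intervals of $Y_l$ and $\hat Y_l$ by a maximal coupling of $(F^l(I\mid Y_{<l}))_I$ and $(\hat F^l(I\mid\hat Y_{<l}))_I$. Then draw each coordinate from its own conditional law restricted to its interval. By Lemma~\ref{lem:grid}, the intervals differ for the first time at stage $l$ with probability at most $\int\Delta_lf_{<l}$. So $\p(\hat Y\not\sim Y\mid\hcal)\le\beta$.

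If $\hat Y\sim Y$, the indicators of $\hat Y\le x$ and $Y\le x$ agree unless $|Y_l-x_l|\le r$ for some $l$. The latter event has probability $O(r)$. Hence
\begin{equation}\label{eq:Fhat}
\sup_{x\in[-\infty,\infty]^d}|\hat F(x)-F(x)|\le\beta+O(r).
\end{equation}

\emph{Conclusion.}
By Lemma~\ref{lem:transfer} and \eqref{eq:Fhat},
\[
\max_{i\le n}\sup_x\big|\p(\tilde Z_i\le x\mid\hcal)-F(x)\big|\le\alpha/b+\beta+O(r),
\]
and the mean of the right side tends to zero. This proves Theorem~\ref{thm:marginal} for the conditional CDFs, and averaging over $\hcal$ proves it for the unconditional ones.

The same two results give $\E|\tilde F_n(x)-F(x)|\to0$ for each $x\in[-\infty,\infty]^d$ as $n,m\to\infty$. Given $\eta>0$, cut each axis at finitely many points, including $\pm\infty$, into pieces of marginal $F$-mass at most $\eta/d$. Let $\Lambda$ be the product of these finite sets. By monotonicity,
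\[
\sup_x|\tilde F_n(x)-F(x)|\le\eta+\max_{x\in\Lambda}|\tilde F_n(x)-F(x)| .
\]
This proves Theorem~\ref{thm:cdf}. \qed

\section{Proof of Theorem~\ref{thm:moments} (Motif Densities)}

Let $\psi(z_1,\dots,z_k)$ be the mean of $\phi$ for a graph with independent edges of probabilities $W(z_s,z_t)$. It is a polynomial in these probabilities, so it is bounded and $F^{\otimes k}$-almost everywhere continuous. Put $\theta(H)=\int\psi\,dH^{\otimes k}$. If CDFs $H_n$ converge uniformly to $F$, then the product CDFs converge, so $H_n^{\otimes k}\to F^{\otimes k}$ weakly. The portmanteau theorem gives $\theta(H_n)\to\theta(F)$. By Theorem~\ref{thm:cdf}, therefore, $\theta(\tilde F_n)\to\theta(F)$ in probability.

Condition on the $\tilde Z_i$. The mean of $X_\phi(\tilde A^{11})$ is $\theta(\tilde F_n)+O(1/n)$, because a fraction $O(1/n)$ of all $k$-tuples repeat an index. Its variance is $O(1/n)$, because disjoint node sets contribute independent terms. Here the constants depend on $\phi$. Thus $X_\phi(\tilde A^{11})\to\theta(F)$ in probability. The same argument applies to $A^{11}$, with the Glivenko--Cantelli theorem in place of Theorem~\ref{thm:cdf}. \qed

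\section{Proof of Proposition~\ref{prop:tails} (Kernel Tails)}

\emph{Part 1.}
Choose the mesh with $\delta+m^{-1/d}=o(r)$ and $r=o(h^d)$. The envelope was used only for the term $\norm\omega_1$ in \eqref{eq:D}. To bound $\beta$, it suffices to integrate $D$ over the bounded set $\{f_{<l}>0\}$. That term can then be replaced by the volume of this set times $\sup\omega_h$. For a Lipschitz kernel, $\sup\omega_h$ is at most a constant times $r/h^l$, which tends to zero.

\medskip\noindent\emph{Part 2.}
Fix a small $\eta>0$. Take a smooth positive density on $[0,1]^2$ with uniform first marginal, such that $F^2(\frac12\mid u)\ge\frac12$ for $u\le\frac13$ and $F^2(\frac12\mid u)\le\eta$ for $u\ge\frac23$. The set $B=\{z:z_1>\frac23,\ z_2\le\frac12\}$ has $F(B)\le\eta$. Use the kernel
\[
K(t)=\kappa\sum_{k\in\bZ}(a_k-|t-k|)_+,\qquad
a_k=\tfrac12(1+|k|)^{-2/3},\qquad \kappa^{-1}=\sum_ka_k^2,
\]
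which is a bounded Lipschitz density. Put $h=1/\log m$, $M=\lceil h^{-1/3}\rceil$ and $s=h/M$. Start from hold-out estimates with maximal error $o(s)$, as given by any estimator with a polynomial rate. Round their first coordinates down to the lattice $s\bZ$. The maximal error is then at most $2s=o(h)$.

Only $O(1/s)$ lattice sites are involved, and $1/s$ grows as a power of $\log m$. By Chebyshev's inequality and a union bound, the following hold with probability tending to one:
\begin{itemize}
\item every site carries at most $2sm$ hold-out estimates;
\item every site in $[0,\frac14]$ carries at least $sm/4$ estimates with second coordinate at most $\frac12$;
\item at least $m/4$ estimates have first coordinate greater than $\frac23$.
\end{itemize}
Let $u>\frac23$ be an occupied site, and let $c_1,c_2,c_3$ denote positive absolute constants. For large $m$, the denominator of $\hat F^2(\frac12\mid u)$ in \eqref{eq:kernel} is at most
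\[
2sm\sum_{|j|\le2M/h}K(j/M)\le2sm\kappa\sum_{|k|\le2/h+1}a_k(2Ma_k+1)\le c_1smh^{-1/3}.
\]
At least $1/(5h)$ of the sites $u-kh$, $k\in\bZ$, lie in $[0,\frac14]$. Each has weight $K(k)=\kappa a_k$ with $0\le k\le2/h$, so the numerator is at least $c_2smh^{-1/3}$. It follows that $\hat F(B)\ge c_3:=c_2/(4c_1)$.

Averaging \eqref{eq:ratio} over $v'\in[0,1]^2$ gives $p(v)\ge e^{-2/b}\hat F(B)$ for every $v\in[0,1]^2$. However the released nodes are estimated, both $\p(\tilde Z_i\in B)$ and $\E\tilde F_n(B)$ therefore have lower limit at least $c_3e^{-2/b}$. Choose $\eta$ below this number. Since $B$ is a difference of two lower orthants, one with a corner at infinity, both convergence statements fail. \qed

\section{Proof of Proposition~\ref{prop:align} (Unaligned Estimates)}

Given $\hcal$, the vectors $TZ_1,\dots,TZ_n$ are i.i.d.\ with a density $f^T$. Its supremum and the diameter of its support are bounded uniformly in $T$, and its translation modulus is at most $\rho(L\,\cdot)$. All the bounds of Appendix~\ref{app:main} therefore apply to $f^T$, except for Step 1 of Lemma~\ref{lem:grid}, where $T$ depends on the sample being counted. We need to show that $\E\norm{g-f^T}_1\to0$.

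Let $g^\circ$ now be the histogram of the untransformed $Z_j$, $j>n$, on a finer grid of mesh $s$, where $m^{-1/d}=o(s)$ and $s=o(r)$. Step 1 gives $\E\norm{g^\circ-f}_1\to0$. Given $\hcal$, pick a hold-out node $J$ uniformly, and a point $Y^\circ$ uniformly in the fine cell of $Z_J$. This point has density $g^\circ$. Couple it maximally with a point $Y$ of density $f$. With probability tending to one, $Y=Y^\circ$ and
\[
\norm{\hat Z_J-TY}\le\delta+L\sqrt d\,s=o(r).
\]
The slab bound in \eqref{eq:cross}, applied to $f^T$ given $\hcal$, yields $\p(\hat Z_J\not\sim TY)\to0$. The conditional cell probabilities of $\hat Z_J$ and $TY$ are those of $g$ and $f^T$. Hence
\[
\E\norm{g-f^T}_1\le2\,\p(\hat Z_J\not\sim TY)+2^d\rho(L\sqrt d\,r)\longrightarrow0 .
\]

Finally, apply $T^{-1}$ to the coupled pair used for \eqref{eq:Fhat}. Points of one cell are sent to points at distance at most $L\sqrt d\,r$, so \eqref{eq:Fhat} holds with $\hat F$ replaced by its image under $T^{-1}$. Lemma~\ref{lem:transfer} was proved conditionally on $\hcal$, so it applies when $B$ is the image of an orthant under $T$. The conclusion of Appendix~\ref{app:main} now gives both theorems for $T^{-1}\tilde Z_i$. \qed

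\end{document}
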